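\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,a4wide,hyperref}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Lang}{\mathcal{L}}
\renewcommand{\phi}{\varphi}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\ess}{{\circ}}
\newcommand{\acc}{{\bullet}}
\newcommand{\op}{\heartsuit}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{A note on neighborhood completeness for logics of\\ unknown truths and false beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fan axiomatized the logic of unknown truths and the logic of false beliefs over the eight classes of neighborhood frames given by any combination of closure under supersets, closure under binary intersections, and containing the unit. We prove all sixteen soundness and strong completeness statements by one short argument. It has one definition of the canonical model and one truth lemma, and its completeness half uses each modal axiom in one place. No model is modified after it has been defined, and no morphisms or relational semantics are needed. The argument covers the two cases that Fan's preprint states as a conjecture and obtains only by way of relational completeness.
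\end{abstract}

\noindent Keywords: unknown truths, false beliefs, accident, neighborhood semantics, canonical models, strong completeness

\section{Introduction}

This note is about completeness for two logics of epistemic failure. An agent may miss a truth, or she may accept a falsehood. In the first case $\phi$ is an {\em unknown truth}, written $\acc\phi$, and in the second it is a {\em false belief}, written $W\phi$.

Unknown truths are familiar from Fitch's paradox of knowability~\cite{Fitch}. Under the name of `accident', their logic was axiomatized over relational frames by Marcos~\cite{Marcos} and Steinsvold~\cite{St08}, and Steinsvold~\cite{St11} did the same for false beliefs. Both operators fall under the recent general theory of bundled modalities over relational models~\cite{DY}. Their neighborhood semantics is due to Gilbert and Venturi~\cite{GV}, who proved completeness for the two minimal relational logics.

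Fan~\cite{Fan20} went on to the weaker logics, determined by any combination of the frame properties $(m)$, $(c)$ and $(n)$. We regard this family of soundness and strong completeness results as the main theorem of that paper, and it is the theorem we reprove.\footnote{The results of~\cite{Fan20} on expressivity, frame definability and public announcements are not treated here. Our comparisons refer to the preprint~\cite{Fan20}; we have not had access to the text of the later article~\cite{Fan22}.} Fan's proof uses three canonical neighborhood functions, each with its own well-definedness lemma and truth lemma. Two of them are then supplemented, that is, closed under supersets, and shown to remain canonical by means of derived rules. For $W$, the property $(n)$ is obtained through $W$-morphisms. The cases $(mc)$ and $(mcn)$ for $W$ escape these constructions. They are stated as a conjecture, although a footnote derives them from the relational completeness theorem of~\cite{St11}.

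The closest later work is by Witczak~\cite{Wit}, on intuitionistic versions of the four systems for $W$. He shows that one can supplement the function $\{|\phi|\mid W\phi\in s\}$ and prove the truth lemma again directly, and this also handles $(mc)$. The shortest proof of the whole theorem that we can assemble from the literature combines Fan's argument for $\acc$ with the classical version of Witczak's argument for $W$. It still has four constructions, a plain and a supplemented one for each language. Agreement between truth and membership has to be checked for each, the frame properties have to be carried through supplementation, and $(n)$ for $W$ needs a further change of model.

In this note we define the final model at once. The neighborhoods of a state are generated by finite lists of formulas, and each frame property becomes a permission: $(n)$ permits the empty list, $(c)$ permits long lists, and $(m)$ permits supersets. The frame properties then hold by construction, with no use of the modal axioms. A single lemma (Lemma~\ref{lem.key}) remains to be proved, and it serves for both languages. The well-definedness lemmas, derived rules, preservation arguments and changes of model all drop out.

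The method is still that of canonical models~\cite{Chellas}, and its ingredients have precedents. That $\acc$ ignores the neighborhoods omitting the current state, while $W$ ignores those containing it, was observed in~\cite{GV}. Our generating formulas are those of~\cite{GV,Fan20}, and the monotone step for $W$ is Witczak's. Lists of premises are familiar from the rule RK~\cite{Chellas} and from sequent calculi for weak modal logics~\cite{LL}, and a rule of this kind for $W$ is used in the relational setting in~\cite[Prop.~13]{Fan24}. Our contribution is the one construction that covers all sixteen cases.

Sec.~\ref{sec.syntax} fixes the languages and their semantics. Sec.~\ref{sec.ax} contains the entire proof, which assumes only propositional logic and Lindenbaum's lemma. Sec.~\ref{sec.app} recovers some other known completeness results from it, and Sec.~\ref{sec.concl} concludes.

\section{Syntax and Semantics}\label{sec.syntax}

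Let $p$ range over a nonempty set of propositional variables.

\begin{definition}[Languages]
\[
\begin{array}{ll}
\Lang(\acc)& \phi::=p\mid\neg\phi\mid\phi\land\phi\mid\acc\phi\\
\Lang(W)& \phi::=p\mid\neg\phi\mid\phi\land\phi\mid W\phi
\end{array}
\]
We use the usual Boolean abbreviations and write $\ess\phi$ for $\neg\acc\phi$. The empty conjunction is $\top$.
\end{definition}

\begin{definition}[Models]
A {\em frame} $\lr{S,N}$ consists of a nonempty set $S$ and a function $N:S\to\mathcal{P}(\mathcal{P}(S))$. A {\em model} $\M=\lr{S,N,V}$ adds a set $V(p)\subseteq S$ for each variable $p$, the set of states where $p$ is true. The Boolean clauses are classical and, with $\phi^\M=\{s\in S\mid\M,s\vDash\phi\}$,
\[
\begin{array}{|lll|}
\hline
\M,s\vDash\acc\phi&\Longleftrightarrow& s\in\phi^\M\text{ and }\phi^\M\notin N(s)\\
\M,s\vDash W\phi&\Longleftrightarrow& s\notin\phi^\M\text{ and }\phi^\M\in N(s)\\
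\hline
\end{array}
\]
\end{definition}

Thus $\ess\phi$ is true at $s$ iff $s\notin\phi^\M$ or $\phi^\M\in N(s)$.

\begin{definition}[Neighborhood properties]
The following conditions are understood to hold for all $s\in S$ and $Y,Z\subseteq S$.
\begin{itemize}
\item[$(m)$] If $Y\in N(s)$ and $Y\subseteq Z$, then $Z\in N(s)$.
\item[$(c)$] If $Y,Z\in N(s)$, then $Y\cap Z\in N(s)$.
\item[$(n)$] $S\in N(s)$.
\end{itemize}
For $X\subseteq\{m,c,n\}$, an {\em $X$-frame} is a frame with every property in $X$. Frames with all three are called {\em filters}.
\end{definition}

\section{Axiomatizations}\label{sec.ax}

\subsection{Proof systems and soundness}

The systems are those of~\cite{Fan20}. For $X\subseteq\{m,c,n\}$, each of $\Lambda^\circ_X$ and $\Lambda^W_X$ has all instances of propositional tautologies, modus ponens, and the entries in its column below.
\[
\renewcommand{\arraystretch}{1.25}
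\begin{array}{|l|l|l|l|}
\hline
&\Lambda^\circ_X\text{, in }\Lang(\acc)&\Lambda^W_X\text{, in }\Lang(W)&\text{Included}\\
\hline
\texttt{E}&\acc\phi\to\phi&W\phi\to\neg\phi&\text{always}\\
\texttt{RE}&\text{from }\phi\lra\psi\text{ infer }\ess\phi\lra\ess\psi&\text{from }\phi\lra\psi\text{ infer }W\phi\lra W\psi&\text{always}\\
\texttt{M}&\ess\phi\land\phi\to\ess(\phi\vee\psi)&W(\phi\land\psi)\land\neg\psi\to W\psi&\text{if }m\in X\\
\texttt{C}&\ess\phi\land\ess\psi\to\ess(\phi\land\psi)&W\phi\land W\psi\to W(\phi\land\psi)&\text{if }c\in X\\
\texttt{N}&\ess\top&\text{no axiom}&\text{if }n\in X\\
\hline
\end{array}
\]
Their names in~\cite{Fan20} are as follows.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{|c|cccccccc|}
\hline
X&\emptyset&m&c&n&mc&mn&cn&mcn\\
\hline
\Lambda^\circ_X&\mathbf{E}^\circ&\mathbf{M}^\circ&\mathbf{EC}^\circ&\mathbf{EN}^\circ&\mathbf{EMC}^\circ&\mathbf{EMN}^\circ&\mathbf{ECN}^\circ&\mathbf{K}^\circ\\
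\Lambda^W_X&\mathbf{E^W}&\mathbf{M^W}&\mathbf{EC^W}&\mathbf{E^W}&\mathbf{K^W}&\mathbf{M^W}&\mathbf{EC^W}&\mathbf{K^W}\\
\hline
\end{array}
\]

We write $\Gamma\vdash\phi$ if $\vdash\gamma\to\phi$ for some finite conjunction $\gamma$ of members of $\Gamma$. A system is {\em strongly complete} for a class of frames if $\Gamma\vdash\phi$ whenever, in all models on these frames, $\phi$ is true at every state satisfying $\Gamma$.

\begin{proposition}\label{prop.sound}
All theorems of $\Lambda^\circ_X$ and of $\Lambda^W_X$ are valid on $X$-frames.
\end{proposition}

\begin{proof}
The axioms \texttt{E} are part of the truth clauses. The rules \texttt{RE} preserve validity, since those clauses depend on $\phi$ only through $\phi^\M$. The formula $\ess\top$ says that $S\in N(s)$.

For \texttt{M}, assume $(m)$. If $\ess\phi\land\phi$ holds at $s$, then $N(s)$ contains $\phi^\M$, hence $(\phi\vee\psi)^\M$, so $\ess(\phi\vee\psi)$ holds. If $W(\phi\land\psi)\land\neg\psi$ holds at $s$, then $N(s)$ contains $(\phi\land\psi)^\M$, hence $\psi^\M$, so $W\psi$ holds.

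For \texttt{C}, assume $(c)$. If $\ess\phi\land\ess\psi$ and $\phi\land\psi$ hold at $s$, then $N(s)$ contains $\phi^\M$ and $\psi^\M$, hence $(\phi\land\psi)^\M$, as required. If $W\phi\land W\psi$ holds at $s$, then $N(s)$ contains the same three sets and $\phi\land\psi$ is false at $s$, so $W(\phi\land\psi)$ holds.
\end{proof}

\subsection{Completeness}

Fix $X\subseteq\{m,c,n\}$ and $\op\in\{\ess,W\}$, and work in the system $\Lambda^\op_X$. Let $S^c$ be the set of its maximal consistent sets, and put $|\phi|=\{s\in S^c\mid\phi\in s\}$. By Lindenbaum's lemma, every consistent set extends to a member of $S^c$. In particular $S^c\neq\emptyset$, the system being consistent by Prop.~\ref{prop.sound}. As usual,
\[
|\top|=S^c,\qquad|\phi\land\psi|=|\phi|\cap|\psi|,\qquad|\phi|\subseteq|\psi|\ \text{ iff }\ \vdash\phi\to\psi.
\]

The operator $\ess$ consults the neighborhoods only about true formulas, and $W$ only about false ones. Accordingly, call $\phi$ {\em visible at} $s\in S^c$ if
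\[
\op=\ess\text{ and }\phi\in s,\qquad\text{or}\qquad\op=W\text{ and }\phi\notin s.
\]
In either case, the conjunction of two formulas visible at $s$ is visible at $s$. Put
\[
B(s)=\{\psi\mid\psi\text{ is visible at }s\text{ and }\op\psi\in s\}.
\]

\begin{definition}[Canonical model]\label{def.cm}
A number $k$ is {\em permitted} if $k=1$, or $k\geq2$ and $c\in X$, or $k=0$ and $n\in X$. Let $\sqsubseteq$ be inclusion if $m\in X$, and equality otherwise. The {\em canonical model} is $\M^c=\lr{S^c,N^c,V^c}$, where $V^c(p)=|p|$ and, for $Y\subseteq S^c$,
\[
Y\in N^c(s)\quad\Longleftrightarrow\quad|\psi_1\land\dots\land\psi_k|\sqsubseteq Y\text{ for some permitted }k\text{ and }\psi_1,\dots,\psi_k\in B(s).
\]
\end{definition}

\begin{lemma}\label{lem.frame}
$\lr{S^c,N^c}$ is an $X$-frame.
\end{lemma}

\begin{proof}
If $m\in X$, a list witnessing $Y\in N^c(s)$ also witnesses every superset of $Y$. If $n\in X$, the empty list witnesses $S^c$. If $c\in X$, sums of permitted numbers are permitted, so the concatenation of lists witnessing $Y$ and $Z$ witnesses $Y\cap Z$.
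\end{proof}

\begin{lemma}\label{lem.key}
If $\phi$ is visible at $s$, then $|\phi|\in N^c(s)$ iff $\op\phi\in s$.
\end{lemma}

\begin{proof}
If $\op\phi\in s$, then the one-element list $\phi$ witnesses $|\phi|\in N^c(s)$.

Conversely, let $\psi_1,\dots,\psi_k$ witness $|\phi|\in N^c(s)$, and let $\chi$ be their conjunction, so that $|\chi|\sqsubseteq|\phi|$. We first check that $\chi\in B(s)$. For $k=1$ this is given. For $k\geq2$ we have $c\in X$, and \texttt{C} makes $B(s)$ closed under conjunction. For $k=0$ we have $n\in X$ and $|\phi|=S^c$. Then $\phi\in s$, so the visibility of $\phi$ forces $\op=\ess$, and \texttt{N} gives $\chi=\top\in B(s)$.

Now we pass from $\chi$ to $\phi$. If $m\notin X$, then $\vdash\chi\lra\phi$, and \texttt{RE} gives $\op\phi\in s$. If $m\in X$, then $\vdash\chi\to\phi$, so $\vdash(\chi\vee\phi)\lra\phi$ and $\vdash(\chi\land\phi)\lra\chi$. By \texttt{RE}, the instance of \texttt{M} for $\chi$ and $\phi$ therefore yields
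\[
\vdash\ess\chi\land\chi\to\ess\phi\quad\text{if }\op=\ess,\qquad\qquad\vdash W\chi\land\neg\phi\to W\phi\quad\text{if }\op=W.
\]
The antecedent is in $s$, because $\chi\in B(s)$ and $\phi$ is visible at $s$. Hence $\op\phi\in s$.
\end{proof}

\begin{lemma}[Truth lemma]\label{lem.truth}
$\phi^{\M^c}=|\phi|$ for every formula $\phi$.
\end{lemma}

\begin{proof}
We use induction, the atomic and Boolean cases being immediate. Assume $\phi^{\M^c}=|\phi|$ and let $s\in S^c$. If $\phi$ is not visible at $s$, then $\acc\phi$ (resp.\ $W\phi$) is false at $s$ by its truth clause, and is not in $s$ by \texttt{E}. If $\phi$ is visible at $s$, then the truth clause and Lemma~\ref{lem.key} give
\[
\M^c,s\vDash\op\phi\quad\Longleftrightarrow\quad|\phi|\in N^c(s)\quad\Longleftrightarrow\quad\op\phi\in s.
\]
This is the claim for $W\phi$. For $\acc\phi$, negate both ends.
\end{proof}

\begin{theorem}\label{thm.main}
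For every $X\subseteq\{m,c,n\}$, the systems $\Lambda^\circ_X$ and $\Lambda^W_X$ are sound and strongly complete for the class of $X$-frames.
\end{theorem}

\begin{proof}
Soundness is Prop.~\ref{prop.sound}. If $\Gamma\nvdash\phi$, extend $\Gamma\cup\{\neg\phi\}$ to some $s\in S^c$. By Lemma~\ref{lem.truth}, $\M^c,s$ satisfies $\Gamma$ and falsifies $\phi$. By Lemma~\ref{lem.frame}, $\M^c$ is based on an $X$-frame.
\end{proof}

\begin{remark}
It matters that Lemma~\ref{lem.key} is silent about invisible formulas. For the $W$-systems containing \texttt{M}, the canonical models of~\cite{Fan20} are required to satisfy, for {\em all} $\phi$,
\[
|\phi|\in N(s)\quad\Longleftrightarrow\quad W\phi\vee\phi\in s.
\]
No such model for $\mathbf{K^W}$ has $(c)$. Indeed, $Wp\land\neg W\bot$ is true at $u$ in the filter model on $\{u,v\}$ with $V(p)=\{v\}$ and $N(u)=N(v)=\{\{v\},\{u,v\}\}$. So it belongs to a maximal consistent set $s$, which also contains $\neg p$. The requirement then puts $|p|$ and $|\neg p|$ into $N(s)$, but excludes their intersection $|\bot|$.
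\end{remark}

\section{Some applications}\label{sec.app}

Following~\cite{GV}, call a frame {\em negatively supplemented} if it satisfies $(m)$ for those $Z$ with $s\notin Z$. The first half of the next result is in~\cite{Fan20}, and the second goes back to~\cite{GV}.

\begin{corollary}
$\mathbf{M^W}$ is sound and strongly complete for the negatively supplemented frames, and $\mathbf{K^W}$ for the negatively supplemented frames with $(c)$.
\end{corollary}

\begin{proof}
The soundness proof for the $W$-version of \texttt{M} applies $(m)$ only to a superset that omits $s$. Completeness follows from Thm.~\ref{thm.main}, as frames with $(m)$ are negatively supplemented.
\end{proof}

We did not use the relational completeness theorems of~\cite{St08,St11}, and we can now deduce them. In a relational model, where $R(s)$ is the set of successors of $s$, formulas are evaluated by taking $N(s)=\{Y\subseteq S\mid R(s)\subseteq Y\}$.

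\begin{corollary}
$\mathbf{K}^\circ$ and $\mathbf{K^W}$ are sound and strongly complete for the class of all relational frames.
\end{corollary}

\begin{proof}
The function $N$ just defined has $(m)$, $(c)$ and $(n)$, which gives soundness. For completeness, take $X=\{m,c,n\}$ and put $R(s)=\{t\in S^c\mid B(s)\subseteq t\}$. By Lindenbaum's lemma and Def.~\ref{def.cm},
\[
R(s)\subseteq|\phi|\quad\Longleftrightarrow\quad B(s)\vdash\phi\quad\Longleftrightarrow\quad|\phi|\in N^c(s).
\]
So the proof of Lemma~\ref{lem.truth} applies to $\lr{S^c,R,V^c}$, and every consistent set is satisfied in this model.
\end{proof}

\section{Conclusion and Future work}\label{sec.concl}

We proved the soundness and strong completeness of Fan's systems for $\Lang(\acc)$ and $\Lang(W)$, over every frame class given by a subset of $\{m,c,n\}$, from a single definition. The frame properties are built into that definition, and the axioms serve only to show that it gives the right truth values to modal formulas.

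The argument relies on the fact that each of the three properties concerns the neighborhoods of one state. We have not examined whether a similarly short treatment exists for conditions that link different states, such as neighborhood versions of transitivity.

\end{document}
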